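# Three-state reconstruction below the percolation threshold on graphs with cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

On regular and Poisson trees, the symmetric three-state channel with parameter $\lambda$ is reconstructible exactly when $\lambda^2$ exceeds the bond percolation threshold $p_c$. For two states, the impossibility half of this statement extends to synchronization on every graph. We prove that for three states this extension fails at every $\lambda\in[-1/2,1)\setminus\{0\}$. There is a quasi-transitive graph on which reconstruction occurs although $p_c\ge\lambda^2+c\lambda^2(1-\lambda)$, where $c>0$ is absolute. The excess matches the known upper bound up to a constant factor. More generally, among three-state additive-noise channels with observed labels, only erasure channels obey the $\chi^2$ percolation bound on all graphs. For the symmetric four-state channel with $\lambda\ne0,1$, we construct graphs with reconstruction although $\lambda^2$ times the connective constant is less than one. The examples come from an expansion on the complete graph, and no computer calculation is used.

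## 1 Introduction

The Kesten–Stigum condition $d\lambda^2>1$ can be read as a statement about percolation: retain each edge of the tree with probability $\lambda^2$ and ask for an infinite cluster. In this form it makes sense on any graph, and for two states it is necessary for reconstruction on every graph. A recent preprint [12] proves that the condition is exact for three states on regular and Poisson trees. We show that this theorem cannot be carried over to general graphs at any nontrivial channel parameter, and we determine the order of the correction that cycles can produce.

### 1.1 Model and results

Let $G$ be an infinite, connected, locally finite graph with root $\rho$. Parallel edges are allowed, and every edge has a fixed orientation. The spins $\sigma_v$ are independent and uniform on $\mathbb Z_q$. On each edge $e=(u,v)$ we observe $Y_e=\sigma_u-\sigma_v+\eta_e$, with independent noises of law

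$$\mathbb P(\eta_e=j)=\frac{1+\lambda\kappa(j)}q,\qquad \kappa(j)=q\mathbf 1_{\{j=0\}}-1,\qquad -\frac1{q-1}\le\lambda\le1. \tag{1.1}$$

Put

$$a_\ell=\mathbb E\big\|\mathbb P\big(\sigma_\rho=\cdot\mid Y,(\sigma_v)_{\operatorname{dist}(\rho,v)\ge\ell}\big)-\operatorname{Unif}(\mathbb Z_q)\big\|_{\rm TV}.$$

We say that *reconstruction* occurs if $\lim_\ell a_\ell>0$. On a tree oriented away from the root, the variables $\sigma_v+\sum_{e\in[\rho,v]}Y_e$ form the symmetric broadcast process and are independent of $Y$. The definition then agrees with that of [12].

For $q=3$, let $p_*(\lambda)$ be the supremum of $p_c(G)$ over all graphs with reconstruction. If the tree criterion were necessary on every graph, we would have $p_*(\lambda)\le\lambda^2$.

**Theorem 1.1 (Reconstruction below percolation).** *There is an absolute constant $c>0$ with the following property. For $q=3$ and every $\lambda\in[-1/2,1)\setminus\{0\}$, reconstruction occurs on some simple quasi-transitive graph $G$ with*

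$$p_c(G)\ge\lambda^2+c\lambda^2(1-\lambda).$$

*Moreover,*

$$c\lambda^2(1-\lambda)\le p_*(\lambda)-\lambda^2\le\frac{\lambda^2(1-\lambda)}{2+\lambda}, \tag{1.2}$$

*and the upper bound is an equality at the coloring parameter: $p_*(-1/2)=1/2$.*

The upper bound in (1.2) is known; see Section 1.2.

In a *labelled channel*, the pairs $(R_e,\eta_e)$ are i.i.d. and independent of the spins, and the label $R_e$ is observed together with $Y_e$. Write $\omega=e^{2\pi i/q}$. For $q=3$, the normalized $\chi^2$ information of one edge is

$$\mu=\mathbb E|\psi|^2,\qquad \psi=\mathbb E[\omega^{\eta}\mid R].$$

It equals $\lambda^2$ for (1.1). An *erasure channel* is one in which, given $R$, the noise is almost surely either constant or uniform.

**Theorem 1.2 (Classification of three-state channels).** *Fix a labelled channel with $q=3$. If it is an erasure channel, no graph with $\mu<p_c(G)$ has reconstruction. Otherwise, there are quasi-transitive graphs of arbitrarily large girth which have reconstruction and satisfy $\mu<p_c(G)$.*

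A weaker extension of the tree criterion replaces $1/p_c(G)$ by the connective constant $d(G)\ge1/p_c(G)$, the exponential growth rate of self-avoiding walks. For four states, this extension also fails.

**Theorem 1.3 (Four states).** *There is an absolute constant $c>0$ such that, for $q=4$ and every $\lambda\in[-1/3,1)\setminus\{0\}$, reconstruction occurs on some simple quasi-transitive graph with $1/d(G)\ge\lambda^2+c\lambda^2(1-\lambda)$. In particular, $d(G)\lambda^2<1$.*

We do not compute $c$. We also do not decide whether the connective-constant bound holds for positive three-state channels.

### 1.2 History and significance

The sufficiency of $d\lambda^2>1$ on trees goes back to Kesten and Stigum [8]. Evans, Kenyon, Peres, and Schulman [5] located the two-state threshold at $\lambda^2=p_c$ on every tree. Sly [17] showed that the condition is not necessary for $q\ge5$, and that it is necessary for $q=3$ on regular trees of large degree. Mossel, Sly, and Sohn [11] treated $q=3,4$ at large mean degree. The degree restriction was removed in [12] for three states and in [13] for positive four-state channels. A capacity criterion for the latter on bounded-degree trees is given in [14].

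Synchronization on lattices was studied by Abbe, Massoulié, Montanari, Sly, and Srivastava [2]. For every symmetric two-state channel and every graph, Abbe and Boix-Adserà [1] bounded the $\chi^2$ information between vertices by a connection probability, each edge being open with probability equal to its own $\chi^2$ information. They deduced a bound by the sum over self-avoiding paths, and raised the extension to other finite groups. Theorem 1.2 settles the validity of this percolation bound for all labelled channels on $\mathbb Z_3$. Together with [17], our theorems show that the $\lambda^2$ percolation bound for positive symmetric channels holds on all graphs only when $q=2$.

Polyanskiy and Wu [16] proved a bound for every alphabet. In our setting it states that

$$I(\sigma_\rho;\sigma_S\mid Y)\le \mathbb P(\rho\leftrightarrow S)\log q,$$

where each edge is open with probability equal to the relative-entropy contraction coefficient of its channel. For (1.1), that coefficient is $q\lambda^2/(2+(q-2)\lambda)$ [6, Appendix A]. Hence $p_*(\lambda)\le3\lambda^2/(2+\lambda)$, which is the upper bound in (1.2). Theorem 1.1 shows that a fixed fraction of its excess over $\lambda^2$ is unavoidable at every parameter.

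The main difficulty is the positive channel. In the pair inequality [12, equation (4.2)], two weak three-state messages with second moments $X$ and $z$ combine to $X+z-Xz$ at leading order. This is also the rule for a union of independent events, so three states are exactly marginal for the percolation bound. For two parallel edges, Bayes' formula shows that the information exceeds the connection probability $2\lambda^2-\lambda^4$ by

$$-\frac{2\lambda^5(1-\lambda)(2+\lambda)}{(1+\lambda)(1+2\lambda^2)}.$$

A finite violation is therefore immediate for $\lambda<0$. For $0<\lambda<1$, the same calculation supports the bound.

### 1.3 Proof strategy and its precedents

Section 2 shows that a bundle of weak paths approximates a Gaussian edge of prescribed strength $s$. In percolation the bundle is open with probability close to $1-e^{-s}$. We compare the two models on the complete graph $K_N$ at fixed $\gamma=Ns$.

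For three states they agree at orders $s$ and $s^2$. At order $s^3$ only two families of networks distinguish them. Three parallel paths favor percolation, while subdivided Wheatstone bridges favor reconstruction. The bridges dominate when $\gamma>\sqrt6-2\approx0.449$. A tree of complete graphs becomes critical at $\gamma=1/2+o(1)$, inside this range. Section 3 justifies the expansion, Section 4 computes it, and Section 5 constructs the graphs.

The expansion uses the cavity method as developed by Talagrand [18]; see [4] for its use in planted Gaussian models. The overlap estimate starts from the usual second-moment calculation [15]. The continuation in the number of replicas is familiar from the physics of the Nishimori line [9]. Here it concerns polynomials and is exact. Sorting graphs by their kernels follows Wright [19]. The coefficients $q-4$ and $q^2-18q+42$ found below already appear in the tree expansions of [17] and [11]. The bridge coefficient has no counterpart on a tree.

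### 1.4 A consequence for finite and periodic graphs

**Corollary 1.4 (Separation from percolation).** *Fix a three-state labelled channel that is not an erasure channel.*

*(i) For every $\varepsilon>0$ there is a finite simple graph with vertices $u,v$ such that $\sigma_u-\sigma_v$ can be recovered from the edge observations with probability at least $1-\varepsilon$, while $\mu$-percolation connects $u$ to $v$ with probability at most $\varepsilon$.*

*(ii) Reconstruction occurs on some $\mathbb Z^4$-periodic graph with $\mu<p_c(G)$.*

## 2 Networks and reductions

### 2.1 Two-point information

For a finite multigraph $H$, define

$$\zeta_H(u,v)=\mathbb E[\omega^{\sigma_u-\sigma_v}\mid\text{observations on }H],\qquad x_H(u,v)=\mathbb E|\zeta_H(u,v)|^2,$$

and put $\xi_H(u,v)=\zeta_H(u,v)\,\omega^{\sigma_v-\sigma_u}$. Replacing $\sigma$ by $\sigma+\delta$ with the noises fixed multiplies $\zeta_H(u,v)$ by $\omega^{\delta_u-\delta_v}$. Thus $\xi_H$ depends only on the noises and labels in $H$. The tower property gives

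$$\mathbb E\xi_H=\mathbb E|\xi_H|^2=x_H. \tag{2.1}$$

Spin differences and observations in different blocks of $H$ are independent. Consequently $x_H$ multiplies under series composition, and it is unaffected by edges lying on no self-avoiding path from $u$ to $v$.

**Lemma 2.1 (A linear estimator).** *Let $H$ have distinct terminals $u_0,\dots,u_D$. Start with a copy of $H$ having $u_0=\rho$. Attach a new copy, by its terminal $u_0$, at each of the other terminals, and continue indefinitely. If $m=\sum_{j\ge1}x_H(u_0,u_j)>1$, every locally finite graph containing this structure has reconstruction.*

*Proof.* For a terminal $v$ in generation $n$, multiply $\omega^{\sigma_v}$ by the $n$ factors $\zeta$ along its line of descent. Sum over $v$ and divide by $m^n$ to obtain an estimator $S_n$. Then $W_n=S_n\omega^{-\sigma_\rho}$ satisfies

$$W_{n+1}=m^{-1}\sum_j\xi_H(u_0,u_j)W_n^{(j)},$$

where the $W_n^{(j)}$ are independent copies of $W_n$, independent of the coefficients. By (2.1), $\mathbb EW_n=1$ and $\mathbb E|W_{n+1}|^2\le m^{-1}\mathbb E|W_n|^2+D^2$. Hence $\mathbb E|W_n|^2\le C$ for all $n$.

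For each $\ell$, all terminals of a sufficiently late generation are at distance at least $\ell$. By Cauchy–Schwarz, the posterior mean of $\omega^{\sigma_\rho}$ has second moment at least $1/C$. Its modulus is at most one, and at most twice the total variation distance from the uniform law. Therefore $a_\ell\ge1/(2C)$. ∎

### 2.2 Gaussian edges

Write $\tau_e=\sigma_u-\sigma_v$. A *Gaussian edge of strength $s$* reveals a Gaussian vector $(h_e(j))_{j\in\mathbb Z_q}$ with mean $s\kappa(j-\tau_e)$ and covariance $s\kappa(j-j')$. Its density relative to the centered law is

$$\exp\big(h_e(\tau_e)-s(q-1)/2\big). \tag{2.2}$$

The strengths of parallel Gaussian edges add. Let $x_N(s)$ be the two-point information between distinct vertices of $K_N$ when every edge is Gaussian of strength $s$.

**Lemma 2.2 (Bundles of weak edges).** *Consider a sequence of labelled channels, written as $\mathbb P(\eta=j\mid R)=(1+g(j))/q$, and positive numbers $\mu\to0$ such that*

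$$\mathbb E\Big[\frac1q\sum_yg(y)g(y+j)\Big]=\mu\kappa(j),\qquad \mathbb E\|g\|_\infty^3=o(\mu).$$

*Fix $N$ and replace each edge of $K_N$ by $M$ parallel edges, where $M\mu\to s$. Every two-point information then converges to $x_N(s)$.*

*Proof.* Condition on the spins and consider one bundle, with spin difference $\tau$. The bounded vectors $X_i(j)=g_i(Y_i-j)$, $1\le i\le M$, are independent. They have means $\mu\kappa(j-\tau)$, mixed second moments $\mu\kappa(j-j')+o(\mu)$, and third absolute moments $o(\mu)$. By Lyapunov's theorem, their sum converges in law to $h_e$.

Also $\sum_iX_i(j)^2\to s(q-1)$ and $\sum_i\|X_i\|_\infty^3\to0$ in probability. Thus the log-likelihood $\sum_i\log(1+X_i(j))$ converges in law to $h_e(j)-s(q-1)/2$, jointly in $j$ and over the bundles. The posterior is a bounded continuous function of these log-likelihoods. ∎

A consistently oriented path of $k$ edges is equivalent to one edge whose noise is the sum of the $k$ noises, with all labels observed. For (1.1), this replaces $\lambda$ by $\lambda^k$. The lemma applies in the following two cases.

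- For (1.1) with parameter $\theta\to0$, take $g=\theta\kappa$ and strength $\theta^2$.
- For $q=3$, we have $g(j)=2\operatorname{Re}(\psi\omega^{-j})$, and $\psi$ multiplies along a path. A channel that is not an erasure channel satisfies $0<\mathbb E|\psi|^3<\mathbb E|\psi|^2<1$. Its paths of length $k\to\infty$ therefore satisfy the hypotheses with strength $\mu^k$.

### 2.3 The comparison on the complete graph

From now on $q\in\{3,4\}$. Fix distinct vertices $u,v$ of a multigraph with edge strengths $s_e$. Define a comparison function $P$ as follows.

- For $q=3$, it is the probability that $u$ and $v$ are connected when each edge is open with probability $1-e^{-s_e}$.
- For $q=4$, it is the sum of $\prod_e s_e$ over all self-avoiding paths from $u$ to $v$.

In both cases the strengths of parallel edges add. Write $P_N(s)$ for the value on $K_N$ with all strengths equal to $s$.

**Proposition 2.3 (The first discrepancy).** *As $s\to0$, locally uniformly for $\gamma=Ns\in(0,3/4)$, we have $P_N(s)=s/(1-\gamma)+O(s^2)$ and*

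$$x_N(s)-P_N(s)=s^3\left(\frac{A}{6(1-\gamma)^5}+\frac{B\gamma^2}{2(1-\gamma)^7}\right)+O(s^4). \tag{2.3}$$

*Here $(A,B)=(-4,2)$ for $q=3$, and $(A,B)=(-14,6)$ for $q=4$.*

At $\gamma=1/2$, the coefficient of $s^3$ is $32/3$ for $q=3$ and $64/3$ for $q=4$. The next two sections prove the proposition.

## 3 Existence of the expansion

### 3.1 Replicas and overlaps

Let $\Lambda(\sigma)$ be the product of (2.2) over all edges, and let $Z$ be its uniform average over $\sigma$. Brackets $\langle\cdot\rangle$ denote expectation over independent posterior samples $\sigma^1,\sigma^2,\dots$, called replicas. Let $\mathbb E^0$ denote expectation with every $h_e$ centered. For real $\nu$, put

$$\mathbb E_\nu f=\mathbb E^0\big[Z^\nu\langle f\rangle\big].$$

The actual law corresponds to $\nu=1$.

Set $\kappa_e^{ab}=\kappa(\tau_e^a-\tau_e^b)$. If $f$ depends on the first $n$ replicas, then

$$\partial_{s_e}\mathbb E_\nu f=\mathbb E_\nu\Big[f\Big(\sum_{a<b\le n}\kappa_e^{ab}+(\nu-n)\sum_{a\le n}\kappa_e^{a,n+1}+\binom{\nu-n}2\kappa_e^{n+1,n+2}\Big)\Big]. \tag{3.1}$$

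To see this, realize $h_e$ as a Brownian motion with time $s_e$. Each $\Lambda(\sigma)$ is a martingale, and $\Lambda(\sigma),\Lambda(\sigma')$ have covariation rate $\kappa(\tau_e-\tau'_e)\Lambda(\sigma)\Lambda(\sigma')$. Apply Itô's formula to $Z^{\nu-n}\prod_{a\le n}\Lambda(\sigma^a)$. The martingale part has mean zero because $Z$ and $1/Z$ have all moments. In particular, $\mathbb E_\nu f$ is smooth in the strengths, including at zero.

For integer $\nu\ge n$, Gaussian integration gives

$$\mathbb E_\nu f=\mathbb E_{\rm unif}\Big[f\exp\Big(\sum_es_e\sum_{a<b\le\nu}\kappa_e^{ab}\Big)\Big], \tag{3.2}$$

where all spins of all replicas are independent and uniform on the right.

A *charge* is a finitely supported sequence $\alpha=(\alpha^a)_{a\ge1}$ in $\mathbb Z_q$. Write $\chi_\alpha(i)=\omega^{\sum_a\alpha^a\sigma_i^a}$. A *dipole* is a charge with exactly two nonzero entries, whose sum is zero. For $e=(u,v)$,

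$$\kappa_e^{ab}=\sum_{r\text{ a dipole supported on }\{a,b\}}\chi_{-r}(u)\chi_r(v). \tag{3.3}$$

**Lemma 3.1 (Overlap moments).** *Suppose $Ns\le\gamma_0<3/4$. Give the edges of $K_N$ at vertex $1$ a common strength in $[0,s]$, and all other edges strength $s$. For every dipole $r$ and every $J$,*

$$\mathbb E_1\Big|\sum_{i=1}^N\chi_r(i)\Big|^J\le C(J,\gamma_0)\,N^{J/2}.$$

*Proof.* We may suppose that $r$ is supported on $\{1,2\}$. Put $\delta_i=\sigma_i^1-\sigma_i^2$ and

$$U=\frac1N\sum_{j\ne0}\Big|\sum_i\omega^{j\delta_i}\Big|^2=\frac1N\sum_{i,i'}\kappa(\delta_i-\delta_{i'}).$$

It suffices to prove a uniform exponential tail bound for $U$.

Since $q\le4$, a function $f$ on $\mathbb Z_q$ with mean zero and variance $V$ is at most $\sqrt{3V}$. Bennett's two-point bound and Hoeffding's lemma [7] give

$$\frac1q\sum_je^{f(j)}\le\tfrac14e^{\sqrt{3V}}+\tfrac34e^{-\sqrt{V/3}}\le e^{2V/3}.$$

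Let $g$ be a centered Gaussian function on $\mathbb Z_q$ with covariance $\kappa$. Its values sum to zero, and $q^{-1}\sum_jg(j)^2$ is chi-squared with $q-1$ degrees of freedom. For $\gamma_0<\theta<3/4$, it follows that

$$\mathbb E_{\rm unif}\,e^{\theta U/2}=\mathbb E_g\mathbb E_{\rm unif}\exp\Big(\sqrt{\theta/N}\sum_ig(\delta_i)\Big)\le(1-4\theta/3)^{-(q-1)/2}.$$

At $\nu=2$, the exponent in (3.2) is at most $\gamma_0U/2+3$; the constant accounts for the edges at vertex $1$. Thus $\mathbb E_2\mathbf 1_{\{U>y\}}\le Ce^{-(\theta-\gamma_0)y/2}$. Separating the events $Z<\epsilon$ and $Z\ge\epsilon$ gives

$$\mathbb E_1\mathbf 1_{\{U>y\}}\le\epsilon+\epsilon^{-1}\mathbb E_2\mathbf 1_{\{U>y\}}.$$

Take $\epsilon=e^{-(\theta-\gamma_0)y/4}$. ∎

### 3.2 Formal series

For a list $\alpha=(\alpha_1,\dots,\alpha_k)$ of nonzero charges, define

$$\Phi_N(\alpha)=\mathbb E_1\prod_{i=1}^k\chi_{\alpha_i}(i)$$

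on $K_N$ with strength $s$. The empty list gives $1$. We call the vertices $1,\dots,k$ *marked*. With $\mathbf e_a$ denoting the unit sequences,

$$x_N(s)=\Phi_N(r_0,-r_0),\qquad r_0=\mathbf e_1-\mathbf e_2.$$

The Taylor series of $\Phi_N(\alpha)$ at $s=0$ is

$$\sum_H\frac{w(H)\,s^{|E(H)|}}{\prod_{i<j}m_{ij}(H)!}. \tag{3.4}$$

Here $H$ ranges over loopless multigraphs on the vertices of $K_N$, with edge multiplicities $m_{ij}(H)$. The coefficient $w(H)$ is obtained by differentiating the same moment on $H$ once in the strength of each edge, at zero. It depends only on the isomorphism type of $H$ with its marked vertices. We discard isolated unmarked vertices.

The moment factors over the components of $H$. A component without marked vertices contributes the constant $1$. A component with exactly one marked vertex contributes $0$, since that spin is uniform under the posterior. Hence $w(H)=0$ unless every component has at least two marked vertices. If such an $H$ has $m$ edges and $z$ unmarked vertices, then $m-z\ge k/2$. Its isomorphism type contributes a constant multiple of

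$$s^m\prod_{i=0}^{z-1}(N-k-i)=s^{m-z}\prod_{i=0}^{z-1}\big(\gamma-(k+i)s\big). \tag{3.5}$$

Thus (3.4) defines a formal power series in $\gamma$ and $s$, divisible by $s^{\lceil k/2\rceil}$. It is the unique series whose specialization $\gamma=Ns$ gives the Taylor series for every large $N$. The same construction applies to $P_N$, with $k=2$ and coefficients $w_P(H)$.

Call such a quantity *regular to order $L$* if there are functions $f_0,\dots,f_{L-1}$, analytic in a neighborhood of $[0,3/4)$, with the following properties.

1. The Taylor series of $f_i$ at zero is the coefficient of $s^i$ in the formal series.
2. The quantity equals $\sum_{i<L}s^if_i(Ns)+O(s^L)$ as $s\to0$, locally uniformly for $Ns\in(0,3/4)$.

Regularity is preserved by sums, by multiplication by polynomials in $\gamma$ and $s$, and by the shift $N\mapsto N-1$, which replaces $\gamma$ by $\gamma-s$. Multiplication by $s$ raises the order by one.

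### 3.3 Removing one vertex

**Lemma 3.2 (Regularity of the moments).** *Every $\Phi_N(\alpha)$ is regular to every order.*

*Proof.* We use induction on $L$. Order zero is immediate. Assume that all lists are regular to order $L-1$, and let $k\ge1$.

Let $\varphi(t)$ be the moment when the edges at vertex $1$ have strength $t$. Iterating (3.1) and using (3.3) gives

$$\varphi^{(j)}(t)=\sum_{r_1,\dots,r_j}c(r_1,\dots,r_j)\,\mathbb E_1\Big[\chi_{\alpha_1-r_1-\dots-r_j}(1)\prod_{i=2}^k\chi_{\alpha_i}(i)\prod_{l=1}^j\sum_{i=2}^N\chi_{r_l}(i)\Big].$$

This is a finite sum over dipoles, with constants independent of $N,s,t$. If $\alpha_1$ is a dipole, then $c(\alpha_1)=1$, by the first sum in (3.1). Lemma 3.1 and Hölder's inequality bound the Taylor remainder of order $2L$ by $O(s^{2L}N^L)=O(s^L)$.

At $t=0$ the spins at vertex $1$ are independent and uniform. Only terms with $r_1+\dots+r_j=\alpha_1$ remain, so $j\ge1$. Expand the sums over $i$ and group the terms by which indices coincide with each other or with marked vertices. If $z\le j$ distinct unmarked vertices are used, the group contributes a constant times

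$$s^{j-z}\prod_{i=0}^{z-1}\big(\gamma-(k+i)s\big)\,\Phi_{N-1}(\beta). \tag{3.6}$$

The list $\beta$ is obtained by adding the dipoles to the charges at their vertices and deleting zeros. Thus $\Phi_N(\alpha)$ is a finite combination of terms (3.6) with $j<2L$, up to an error $O(s^L)$.

The same identity holds for the formal series modulo $s^L$. Indeed, the formal identity is exact when all $j$ are retained. At least $2z-j$ of the unmarked vertices receive exactly one dipole. Each term is therefore divisible by a power of $s$ at least $j-z+(2z-j)/2=j/2$.

Terms with $z<j$ are regular to order $L$ by the induction hypothesis. For terms with $z=j$, we have

$$\beta=(r_1,\dots,r_j,\alpha_2,\dots,\alpha_k). \tag{3.7}$$

*Long lists of dipoles.* Suppose that $\alpha$ consists of $k\ge2L$ dipoles. By symmetry, $\Phi_N(\alpha)$ is the expected average of $\prod_l\chi_{\alpha_l}(i_l)$ over distinct indices $i_1,\dots,i_k$. Inclusion–exclusion expresses the sum over distinct indices through products of sums, one for each block of a partition of $\{1,\dots,k\}$. A singleton block is $O(N^{1/2})$ in every finite $L^p$ norm by Lemma 3.1. A larger block is at most $N$. Hence $\Phi_N(\alpha)=O(N^{-k/2})=O(s^L)$. Its formal series is divisible by $s^L$, so it is regular to order $L$.

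*Other lists of dipoles.* We use downward induction on $k$. The lists (3.7) with $j\ge2$ are longer lists of dipoles. Only the term $z=j=1$ is not yet controlled, and therefore

$$\Phi_N(\alpha)=(\gamma-ks)\,\Phi_{N-1}(\alpha)+Q(\gamma,s)+O(s^L), \tag{3.8}$$

both asymptotically and formally. Here $Q$ is a polynomial in $s$ with analytic coefficients. Consider the equation

$$F(\gamma,s)\equiv(\gamma-ks)F(\gamma-s,s)+Q(\gamma,s)\pmod{s^L},\qquad F=\sum_{i<L}s^if_i(\gamma).$$

It expresses $(1-\gamma)f_i$ through $Q$ and the derivatives of $f_0,\dots,f_{i-1}$. It thus has an analytic solution, whose Taylor series is the unique formal solution. This proves the first requirement of regularity.

At fixed $s$, the error $\epsilon_N=\Phi_N(\alpha)-F(Ns,s)$ is bounded and satisfies $|\epsilon_N|\le\frac34|\epsilon_{N-1}|+O(s^L)$. Iterate $\lfloor N/2\rfloor$ times. The parameter $\gamma$ stays in a compact subset of $(0,3/4)$, so $\epsilon_N=O(s^L)$.

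*General lists.* Use induction on the number of entries that are not dipoles, and place one such entry first. Every list (3.7) has fewer of them. This completes the induction on $L$. ∎

### 3.4 The comparison functions

**Lemma 3.3 (Regularity of $P_N$).** *Both comparison functions are regular to order four.*

*Proof.* We write $P_N(s)=\sum_{n\ge2}T_n(\gamma,s)$. For the path sum, the paths with $n$ vertices contribute

$$T_n=s\prod_{i=2}^{n-1}(\gamma-is).$$

For percolation, let $T_n$ be the probability that the cluster of $u$ has $n$ vertices and contains $v$. Then

$$T_n=s\prod_{i=2}^{n-1}(\gamma-is)\;\frac{e^{-\gamma n+sn^2}D_n(s)}{(n-2)!},$$

where $s^{n-1}D_n(s)$ is the probability that percolation on $K_n$ is connected. This probability is the sum of $(e^s-1)^{|E|}e^{-s\binom n2}$ over connected spanning subgraphs. Each contains a spanning tree, so $D_n$ is entire and $|D_n(s)|\le Cn^{n-2}$ for complex $|s|\le n^{-2}$.

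We have $n^{n-2}/(n-2)!\le e^n$, and $\gamma e^{1-\gamma}<1$ on $[0,3/4]$. In both cases there is therefore $\theta<1$ such that $|T_n|\le C\theta^n$ whenever $|s|\le n^{-2}$ and $\gamma$ lies in a fixed complex neighborhood of $[0,3/4]$. After increasing $\theta$, the same bound holds for all positive $s$ with $\gamma=Ns\le3/4$. This is immediate for paths. For percolation it follows by domination by a Poisson branching process of mean $3/4$.

By Cauchy's estimates, the coefficient of $s^i$ in $T_n$ is $O(\theta^nn^{2i})$. The remainder after degree three is $O(\theta^nn^8s^4)$: use the Taylor series if $n^2s\le1/2$, and the preceding bounds term by term otherwise. Summing over $n$ gives analytic coefficients and remainder $O(s^4)$.

Finally, $T_n$ has no terms of total degree below $n-1$, and $T_n(Ns,s)=0$ for $n>N$. Thus $\sum_nT_n$ is also the formal series of $P_N$. ∎

## 4 Networks with at most two independent cycles

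In this section $w(H)$ is the coefficient for the two-point information between the marked vertices $u,v$. Let $H^+$ be $H$ with one additional edge $uv$.

**Lemma 4.1 (Counting flows).** *For integer $\nu\ge2$, let $F_H(\nu)$ be the number of $\mathbb Z_q^\nu$-valued flows on $H^+$ that assign a dipole to every edge and the value $r_0$ to the additional edge. Then $F_H$ is a polynomial, and $w(H)=F_H(1)$.*

*Proof.* Differentiate $\mathbb E_\nu[\chi_{r_0}(u)\chi_{-r_0}(v)]$ once in every strength, and set the strengths to zero. At that point $Z=1$, so (3.1) shows that the result is a polynomial in $\nu$. Its value at $1$ is $w(H)$.

For integer $\nu\ge2$, use (3.2) and (3.3) instead. The derivative is a sum over assignments of dipoles to the edges. Uniform averaging gives one if the total charge at every vertex is zero, and zero otherwise. ∎

By (3.5), a connected multigraph with $j$ independent cycles contributes a multiple of $s^{j+1}$. Modulo $s^4$, we need only $j\le2$. If an edge lies on no self-avoiding path from $u$ to $v$, neither $x_H$ nor $P$ depends on it, and both coefficients vanish. We may therefore assume that $H^+$ is a single block with at most three independent cycles.

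Unless $H^+$ is a cycle, suppress its vertices of degree two to obtain its *kernel*. The kernel is loopless and has minimum degree at least three. With two independent cycles its degrees are $(3,3)$. With three, they are $(4,4)$, $(4,3,3)$, or $(3,3,3,3)$. This gives the list in Table 1.

**Lemma 4.2 (The coefficients).** *For every position of the additional edge, the coefficients are those in Table 1.*

| Kernel of $H^+$ | $w$, $q=3$ | Percolation | $w$, $q=4$ | Path sum |
|---|---|---|---|---|
| Cycle | $1$ | $1$ | $1$ | $1$ |
| Three parallel edges | $-1$ | $-1$ | $0$ | $0$ |
| Triangle with two edges doubled | $1$ | $1$ | $0$ | $0$ |
| Four-cycle with two opposite edges doubled | $1$ | $1$ | $0$ | $0$ |
| Four parallel edges | $-3$ | $1$ | $-14$ | $0$ |
| $K_4$ | $4$ | $2$ | $6$ | $0$ |

*Table 1: The coefficients $w(H)$ and $w_P(H)$.*

*Proof.* A flow is constant along a subdivided edge, so we count on the kernel. The cycle has one flow.

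*Three parallel edges.* A given dipole is an ordered sum of two dipoles in

$$t=(q-2)+2(\nu-2)$$

ways. Either both summands have its support, or they cancel at a third index. Thus $F_H=t$, which equals $q-4$ at $\nu=1$.

*Two doubled edges.* In the third and fourth rows, the total flow through each doubled edge equals the flow through a single edge, and so is a dipole. If the prescribed value is on a single edge, each pair has $t$ choices. If it is on an edge of a pair, its partner has $t$ choices, and then the other pair has $t$ choices. In either case $F_H=t^2$.

*Four parallel edges.* We count ordered triples of dipoles with $r_1+r_2+r_3=r_0$, according to the support size of $r_0-r_3$.

- Size zero gives $(q-1)\binom\nu2$ triples.
- Size two gives $t^2$ triples.
- Size three occurs for $2(\nu-2)(q-2)$ choices of $r_3$. Each has six ordered decompositions, determined by the shared index of $r_1,r_2$ and their order.
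- For size four, there are $\binom{\nu-2}2$ supports $\{a,b\}$ for $r_3$. Each of the $q-1$ values has two ordered decompositions with supports $\{1,2\},\{a,b\}$. The two values $\pm(\mathbf e_a-\mathbf e_b)$ each have two more.

Hence

$$F_H=(q-1)\binom\nu2+t^2+12(q-2)(\nu-2)+(q+1)(\nu-2)(\nu-3),$$

and $F_H(1)=q^2-18q+42$.

*The kernel $K_4$.* In a planar embedding, a flow is given by differences of four face potentials, and every two faces are adjacent. Normalize the potentials on the two sides of the prescribed edge to $0$ and $r_0$. Each remaining potential must differ from both by a dipole. It therefore belongs to one of the families

$$\{jr_0:j\ne0,1\},\qquad\{\mathbf e_1-\mathbf e_a:a\ge3\},\qquad\{\mathbf e_a-\mathbf e_2:a\ge3\}.$$

Distinct members of one family differ by a dipole. Since $q\ge3$, members of different families differ in at least three coordinates. Consequently

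$$F_H=(q-2)(q-3)+2(\nu-2)(\nu-3),\qquad F_H(1)=(q-2)(q-3)+4.$$

*The comparison functions.* For the path sum, $w_P(H)$ is one if $H$ is a path and zero otherwise. For percolation, it is the coefficient of $\prod_ep_e$ in the connection probability. This coefficient multiplies under series composition, and multiplies with a minus sign under parallel composition. In the first five rows $H$ is series-parallel, so the coefficient is $(-1)^j$ when $H$ has $j$ independent cycles.

In the last row, series reductions leave the Wheatstone bridge. Contracting its middle edge gives coefficient $1$, and deleting it gives $-1$. The required coefficient is their difference, $2$. ∎

*Proof of Proposition 2.3.* By Lemmas 3.2 and 3.3 and analyticity, it suffices to compute the formal series. Paths give the leading term $s/(1-\gamma)$. In $x_N-P_N$, only the last two rows of Table 1 contribute modulo $s^4$. Their differences are $A$ and $B$.

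Each of these networks consists of a core joined to $u$ and $v$ by two paths, possibly of length zero. The core is either three parallel paths or a subdivided Wheatstone bridge. By (3.5), its leading weight is $s^3$ times a factor $\gamma$ for every unmarked vertex. Summing over the length of any joining path or core path gives $(1-\gamma)^{-1}$.

In the first family there are five such paths, and the three core paths are unordered. Dividing by $3!$ also produces the multiplicity factor in (3.4) when some of them are single parallel edges. The total is $s^3/[6(1-\gamma)^5]$.

In the second family there are seven paths and two further branch vertices, which may be interchanged. The total is $s^3\gamma^2/[2(1-\gamma)^7]$. This proves (2.3). ∎

## 5 Completion and finite graphs

Let $G_N$ be the line graph of the $N$-regular tree. Its blocks are copies of $K_N$, and each vertex belongs to two of them. Obtain $G_{N,M,k}$ by replacing every edge with $M$ internally disjoint, consistently oriented paths of length $k$. This graph is quasi-transitive. For $k\ge2$ it is simple and has girth at least $2k$.

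**Lemma 5.1 (Separated critical points).** *For each $q\in\{3,4\}$ there are $N$ and $0<s_-<s_+$ such that*

$$(N-1)x_N(s_-)>1=(N-1)P_N(s_+). \tag{5.1}$$

*For these values,*

$$p_c(G_{N,M,k})=(1-e^{-s_+/M})^{1/k}\quad(q=3),\qquad \frac1{d(G_{N,M,k})}=\Big(\frac{s_+}M\Big)^{1/k}\quad(q=4). \tag{5.2}$$

*Proof.* The function $P_N$ is continuous and strictly increasing. Proposition 2.3 gives $(N-1)P_N(\gamma/N)\to\gamma/(1-\gamma)$. Hence the solution of $(N-1)P_N(s_+)=1$ satisfies $Ns_+\to1/2$. The coefficient in (2.3) is positive there, so $x_N(s_+)>P_N(s_+)$ for large $N$. Fix such an $N$ and choose $s_-$ by continuity.

In percolation with parameter $p$, write $(1-p^k)^M=e^{-s}$. Exploring a cluster block by block gives a Galton–Watson process of mean $(N-1)P_N(s)$. This proves the first formula in (5.2).

A self-avoiding walk cannot return to a block after leaving it. On $G_{N,M,1}$, the generating function of these walks in the variable $y$ is therefore

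$$1+2\sum_{j\ge1}\big[(N-1)P_N(My)\big]^j.$$

Its radius of convergence is $s_+/M$. Subdividing every edge into $k$ edges replaces this radius by its $k$th root. ∎

*Proof of Theorems 1.1 and 1.3.* For a small nonzero channel parameter $\theta$, take $M=\lceil s_-/\theta^2\rceil$. As $\theta\to0$, Lemma 2.2 shows that the two-point information in a block of $G_{N,M,1}$ tends to $x_N(s_-)$. Also $(1-e^{-s_+/M})/\theta^2\to s_+/s_->1$. By (5.1) and Lemma 2.1, there are absolute constants $\theta_0\in(0,1)$ and $c_0>0$ such that, for $0<|\theta|\le\theta_0$, reconstruction occurs on $G_{N,M,1}$ and

$$s_+/M\ge1-e^{-s_+/M}\ge(1+c_0)\theta^2.$$

Given $\lambda$, set

$$k=2+\Big\lfloor\frac{\log(1/\theta_0)}{1-|\lambda|}\Big\rfloor,\qquad\theta=\lambda^k.$$

Then $0<|\theta|\le\theta_0$. The blocks of $G_{N,M,k}$ at parameter $\lambda$ have the same two-point information as those of $G_{N,M,1}$ at parameter $\theta$, so reconstruction occurs. The relevant quantity in (5.2) is at least

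$$\lambda^2(1+c_0)^{1/k}\ge\lambda^2\Big(1+\frac{\log(1+c_0)}k\Big).$$

Since $k\le(2+\log(1/\theta_0))/(1-|\lambda|)$ and $1-|\lambda|\ge(1-\lambda)/3$, this is at least $\lambda^2+c\lambda^2(1-\lambda)$. The upper bound in (1.2) was recorded in Section 1.2.

It remains to treat $q=3$ and $\lambda=-1/2$. Each edge then excludes one of the two incorrect values of its spin difference, chosen uniformly. A bundle of $M\ge2$ parallel edges determines the difference unless all its edges exclude the same value, in which case $|\zeta|^2=1/4$. Its information is $1-\frac32\,2^{-M}$. A chain of $2^{M-2}$ bundles therefore has information at least $5/8$.

Substitute this chain for every edge of the $3$-regular tree. Lemma 2.1 gives reconstruction, since $2\cdot\frac58>1$. For fixed $p<1/2$, the ends of the chain are connected with probability at most $\exp(-2^{M-2}(1-p)^M)$, which tends to zero as $M\to\infty$. Thus $p_*(-1/2)\ge1/2$, matching (1.2). ∎

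*Proof of Theorem 1.2.* For an erasure channel, the unerased edges form a $\mu$-percolation. If the root cluster does not reach distance $\ell$, the posterior is invariant under shifting all spins in that cluster. Hence $a_\ell\to0$ when $\mu<p_c(G)$.

For any other channel, take $M=\lceil s_-/\mu^k\rceil$ and let $k\to\infty$. Lemmas 2.1, 2.2, and 5.1 give reconstruction on $G_{N,M,k}$ for all large $k$. By (5.2), $p_c(G_{N,M,k})^k/\mu^k\to s_+/s_->1$. ∎

*Proof of Corollary 1.4.* Consider two of the $N$ original vertices in a block of the preceding graph. As $k\to\infty$, their information $x$ tends to $x_N(s_-)$, and their $\mu$-connection probability $p$ tends to $P_N(s_-)$. By (5.1), we can fix $k\ge2$ with $x>p$.

We amplify this gap by series and parallel composition, in the manner of Moore and Shannon [10]. Join $r$ copies in series, and put $m=\lceil1/(\varepsilon x^r)\rceil$ such chains in parallel. By (2.1), the sum of the chain estimators has correlation $mx^r$ with $\omega^{\sigma_u-\sigma_v}$ and second moment at most $mx^r+m^2x^{2r}$. The resulting network thus has information and connection probability satisfying

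$$x'\ge\frac{mx^r}{1+mx^r}\ge1-\varepsilon,\qquad p'\le mp^r\le\varepsilon^{-1}(p/x)^r+p^r.$$

For large $r$ we have $p'\le\varepsilon$. The largest posterior probability is at least the sum of the squared posterior probabilities, which is $(1+2|\zeta|^2)/3\ge|\zeta|^2$. This proves (i).

For (ii), substitute this network for each edge of $\mathbb Z^4$. If $\varepsilon<1/8$, percolation is subcritical at $\mu$ and at slightly larger parameters. We use the second-moment method for oriented paths [3]. Average $\omega^{\sigma_v}\prod(\zeta/x')$ over all positively oriented lattice paths of length $\ell$ from the origin, where $v$ is the endpoint. By (2.1), this estimator has correlation one with $\omega^{\sigma_\rho}$. Its second moment is $\mathbb E[(x')^{-J}]$, where $J$ counts the edges shared by two independent uniform oriented paths.

The difference of these paths is a transient walk on a three-dimensional lattice. Hence $J$ has a geometric tail, uniformly in $\ell$. For small $\varepsilon$ the second moment is bounded, and reconstruction follows as in Lemma 2.1. ∎
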